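\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title[]{Randomized Kaczmarz converges along\\ small singular vectors or from all directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The expected error of the Randomized Kaczmarz method lines up with the smallest singular vector. We ask from which directions a single run approaches the solution. For almost every matrix there are exactly two possibilities. Either the error eventually keeps a fixed fraction of its length in the span of the $d$ smallest singular vectors, for some $d\le n-2$, or it accumulates at every direction of every hyperplane of the system. The sign of a determinant decides between the two. Large Gaussian matrices converge from all directions, even if two rows are arbitrarily close to each other. If one column of a tall $m\times n$ Gaussian matrix is multiplied by $\varepsilon$, the transition occurs when $\varepsilon^{1/(n-1)}$ is of order $n/m$.
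\end{abstract}

\maketitle

\section{Introduction}
Consider a consistent system $Ax=b$, where $A\in\R^{m\times n}$ and $m\ge n\ge 3$. We write $a_1,\dots,a_m$ for the rows, $\sigma_1\ge\dots\ge\sigma_n>0$ for the singular values and $v_1,\dots,v_n$ for the right singular vectors. The Randomized Kaczmarz method \cite{kac,sv} draws at each step an independent index $i$, with probability $\|a_i\|^2/\|A\|_F^2$, and enforces the $i$-th equation. Its effect on the error is
$$x_{k+1}-x=P_i(x_k-x),$$
where $P_i$ is the orthogonal projection onto $H_i=a_i^\perp$. Strohmer \& Vershynin \cite{sv} proved exponential convergence in mean square. Steinerberger \cite{stein} found the identity
\begin{equation}\label{mean}
\E\ip{x_k-x}{v_j}=\left(1-\frac{\sigma_j^2}{\|A\|_F^2}\right)^k\ip{x_0-x}{v_j}.
\end{equation}
He concluded that the iterates do not approach $x$ `from all directions' but along small singular vectors. Jiao, Jin \& Lu \cite{jiao} had obtained related second moment estimates, and \eqref{mean} has since been extended to stochastic gradient descent \cite{chen} and to noisy systems \cite{bergou}.

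These results concern expectations. We look at one run and study
$$\Omega=\text{the set of accumulation points of}\quad z_k=\frac{x_k-x}{\|x_k-x\|}.$$
There is one obvious restriction, $\Omega\subset\mathbb{S}^{n-1}\cap(H_1\cup\dots\cup H_m)$. We say that the run \emph{converges from all directions} if equality holds. Can this happen? If it does not, are the small singular vectors responsible?

A priori $\Omega$ could be very thin, since limit sets of matrix semigroups are often Cantor sets. The general theory says that, on the sphere, such a set is symmetric unless the semigroup preserves a convex cone, see Guivarc'h \& Le Page \cite{gl}. We know of no earlier description of $\Omega$, and it turns out that much more is true for Kaczmarz projections.

\section{Results}
\subsection{Summary}
We call $A$ \emph{generic} if its entries are algebraically independent over $\mathbb{Q}$, which is true for almost every matrix. We always assume that $x_0-x$ is not a multiple of a row. For generic $A$ the method then never terminates. We prove four things.
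\begin{enumerate}
\item \S 2.2: the two scenarios contrasted in \cite{stein} form a true dichotomy. A run that misses even one admissible direction is trapped by the small singular vectors.
\item \S 2.3: trapping occurs exactly when \eqref{mean}, or its analogue for determinants, averages a random variable of constant sign.
\item \S 2.4: large Gaussian matrices converge from all directions.
\item \S 2.5: every type of trap occurs, but a tall random matrix needs an exponentially small singular value to produce one.
\end{enumerate}

\subsection{The Dichotomy}
Let $\Pi_d$ be the orthogonal projection onto the span $V_d$ of $v_{n-d+1},\dots,v_n$.

\begin{theorem}
Let $A$ be generic. There is an integer $d=d(A)\in\{1,\dots,n-1\}$, depending only on the hyperplanes $H_i$, such that almost surely the following holds.
\begin{enumerate}
\item If $d=n-1$, the run converges from all directions.
\item If $d\le n-2$, then, for a constant $c(A)>0$,
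$$\liminf_{k\to\infty}\frac{\|\Pi_d(x_k-x)\|}{\|x_k-x\|}\ge c(A).$$
If moreover $d\ge2$, the vectors $\Pi_dz_k$ accumulate at every direction of $V_d$. In particular, $d$ cannot be lowered.
\end{enumerate}
\end{theorem}

Thus, if the direction of the error returns arbitrarily close to the plane of the two largest singular vectors, it returns arbitrarily close to every admissible direction. The theorem says which directions are visited, not how often, so it is compatible with the run spending most of its time near $\pm v_n$. Some genericity is needed: if $A$ is the direct sum of a $2\times2$ block with non-orthogonal rows and a tiny $1\times1$ block, then $\Omega$ is a finite subset of $\operatorname{span}(v_1,v_2)$.

The reason for the dichotomy is topological. A projection fixes its hyperplane pointwise, and this glues the pieces of the limit set together, much as in Hata's connectedness theorem for self-similar sets \cite{hata}. Our maps do not contract the sphere, so a different argument is required. The connected families of subspaces that we obtain either sweep out one more dimension or carry an invariant orientation. In the latter case the small singular vectors appear through Perron--Frobenius theory on an exterior power, a device that goes back to Gantmacher \& Krein \cite{gk}.

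\subsection{Changes of Sign}
A \emph{word} is a finite, possibly empty, product of the projections $P_i$. Let $W_k$ be the random word with $x_k-x=W_k(x_0-x)$, and put
$$D_q(W)=\det\big(\ip{Wv_i}{v_j}\big)_{i,j>n-q}.$$
We will see that
$$\E D_q(W_k)=\left(1-\frac{\sigma_{n-q+1}^2+\dots+\sigma_n^2}{\|A\|_F^2}\right)^k,$$
which for $q=1$ is a case of \eqref{mean}. What matters is whether this average involves any cancellation.

\begin{theorem}
Let $A$ be generic. Then $d(A)$ is the smallest $q\le n-2$ such that $D_q(W)\ge0$ for all words $W$, and $d(A)=n-1$ if there is no such $q$. Almost surely, $\ip{x_k-x}{v_n}$ changes sign finitely often if $d(A)=1$ and infinitely often otherwise.
\end{theorem}

The alternative between $d=1$ and $d\ge2$ is the one in \cite{gl}. We record some square examples, which are verified in \S 3.3. If the off-diagonal entries of $AA^T$ are negative, then $d(A)=1$. If those of $(AA^T)^{-1}$ are negative, then $d(A)=n-1$. Both kinds of matrices occur arbitrarily close to the identity. For a $3\times3$ matrix the answer is completely explicit: if $w_1,w_2,w_3$ are the columns of $A^{-1}$, the method converges from all directions if and only if
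$$\ip{w_1}{w_2}\ip{w_2}{w_3}\ip{w_3}{w_1}<0.$$

\subsection{Gaussian Matrices}
\begin{theorem}
Let $A$ have independent $\mathcal N(0,1)$ entries. Then $\PP(d(A)=n-1)\to1$ as $n\to\infty$, uniformly in $m\ge n$. The same is true, uniformly in $\varepsilon\ne0$, if the row $a_2$ is replaced by $a_1+\varepsilon a_2$.
\end{theorem}

Nearly repeating a row is how the tiny singular value is created in the experiment of \cite{stein}. For $m=n$ it makes $\sigma_{n-1}/\sigma_n$ as large as we please. Hence no spectral gap, by itself, confines the error.

\subsection{How Small Is Small?}
The situation changes if all rows are nearly orthogonal to a common subspace.

\begin{theorem}
For each $1\le d\le n-1$ there is a nonempty open set in $\R^{m\times n}$ whose generic elements have $d(A)=d$. Moreover, for every $\eta\in(0,1)$ there is $C_\eta$ with the following property. Let $m\ge C_\eta n$ and $0<\varepsilon\le1$, and let $A$ be a standard Gaussian matrix whose last column has been multiplied by $\varepsilon$.
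\begin{enumerate}
\item If $\varepsilon\ge (C_\eta n/m)^{n-1}$, then $d(A)=n-1$ with probability at least $1-\eta$.
\item If $\varepsilon\le (n/(C_\eta m))^{n-1}$, then with probability at least $1-\eta$ we have $d(A)=1$ and $\Omega$ lies within angle $\eta$ of $\pm v_n$.
\end{enumerate}
\end{theorem}

For $m=n^2$ the transition is at $\varepsilon=n^{-(1+o(1))n}$. The scale is the reciprocal of the number of lines cut out by the hyperplanes. It is closely related to the least singular value among the square submatrices of a Gaussian matrix, which was studied by Shmalo \cite{shmalo}. Part (2) rests on a quantitative, conical version of the theorem that successive projections onto finitely many affine hyperplanes stay bounded \cite{adw,mesh}. We do not know where the transition lies for square matrices.

\section{Proofs}
\subsection{Words, Flats and Genericity}
Let $A$ be generic. Then any $n$ rows are independent and the singular values are distinct. Put $H_S=\bigcap_{i\in S}H_i$. If $|S|=n-q$, we call $H_S$ a \emph{$q$-flat}. Let $\Gamma$ be the closure of the set of words. It is a semigroup that is closed under transposition. It contains the orthogonal projection $P_F$ onto every flat $F=H_S$, since $P_F$ is the limit of the powers of $\prod_{i\in S}P_i$.

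Matrices act on $\bigwedge^q\R^n$ by $W(y_1\wedge\dots\wedge y_q)=Wy_1\wedge\dots\wedge Wy_q$. For a $q$-dimensional subspace $E$, let $\xi_E$ be the wedge of an orthonormal basis. It is defined up to sign, and $P_E\xi=\ip{\xi}{\xi_E}\xi_E$. The $\xi_E$ of the $q$-flats span $\bigwedge^q\R^n$, as one sees from the dual basis of $n$ rows. We use genericity in two further ways.

\smallskip
\noindent\textbf{(G1)} \emph{If $E,F$ are $q$-flats, $1\le q\le n-1$, and $W$ is a word, then $\ip{W\xi_E}{\xi_F}\neq0$. Equivalently, $P_FW$ is injective on $E$.}

\smallskip
Indeed, the square of this number is the trace of $P_FWP_EW^T$ on $\bigwedge^q\R^n$, which is a rational function of $A$ over $\mathbb Q$. At a matrix of rank $n-q$ in which any $n-q$ rows are independent, this function is defined and equals $1$. So it is not identically zero.

Next, let $1\le q\le n-2$, let $|S|=n-q-2$, and let $T$ consist of three further indices. Put
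\begin{equation}\label{section}
Z=H_{S\cup T},\qquad Y=H_S\cap Z^\perp,\qquad Y_t=Y\cap H_t\quad(t\in T).
\end{equation}
Then $\dim Z=q-1$, $\dim Y=3$, and $F_t=H_{S\cup\{t\}}=Z\oplus Y_t$. By (G1), no two of the planes $Y_t$ are perpendicular, and neither are two of their lines of intersection.

\smallskip
\noindent\textbf{(G2)} \emph{If $k\ge2$, $t_k=t_0$ and $t_j\ne t_{j+1}$ for all $j$, then $P_{Y_{t_0}}\cdots P_{Y_{t_k}}$ is not a multiple of the identity on $Y_{t_0}$.}

\smallskip
Otherwise $Q=P_{F_{t_0}}\cdots P_{F_{t_k}}$ would be a zero of
$$2(\operatorname{tr}Q^2-q+1)-(\operatorname{tr}Q-q+1)^2.$$
Evaluate this rational function of $A$ at a matrix whose rows in $S$ are orthonormal and whose rows in $T$ are orthogonal to them and span three coplanar lines at angles of $60^\circ$. There the nonzero eigenvalues of $Q$ are $1$, with multiplicity $q$, and $\mu=\pm2^{-k}$. The value is $(1-\mu)^2\ne0$.

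\subsection{Proof of Theorem 1}
Let $\C$ be the closure of the union of all lines $W\ell$, where $W$ is a word and $\ell$ is a $1$-flat. It is a $\Gamma$-invariant subset of $\bigcup_i H_i$. We first identify it with the limit set.

\begin{lemma}
Almost surely, the closed cone $\widehat\Omega=\R_{\ge0}\,\Omega$ is $\Gamma$-invariant and satisfies $\widehat\Omega\cup-\widehat\Omega=\C$.
\end{lemma}
\begin{proof}
Fix $i$ and a ball from a countable base of the sphere. By the conditional Borel--Cantelli lemma, if $z_k$ visits the ball infinitely often, then infinitely many of these visits are followed by row $i$. Hence $\widehat\Omega$ is invariant under every $P_i$, and so under $\Gamma$. The $1$-flats span $\R^n$ and no two are orthogonal. Projecting onto them shows that $\widehat\Omega$ contains half of each one. Thus $\C\subset\widehat\Omega\cup-\widehat\Omega$.

For the converse we use \cite[Part A, Theorem III.4.3]{bl}. It concerns i.i.d. invertible matrices whose support generates a semigroup that preserves no finite union of proper nonzero subspaces and contains a sequence whose normalized limit has rank one. It states that, for any two lines, the angle between their images under the random product tends to $0$ almost surely.

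Fix $i$. The products of projections between successive uses of row $i$ are i.i.d. maps of $H_i$, and they are invertible by (G1). Their support contains
$$P_iP_j|_{H_i}=I-u_ju_j^T,\qquad u_j=P_ia_j/\|a_j\|,\quad j\neq i.$$
Each member of a finite invariant family of subspaces is invariant under a power of this map, so it contains $u_j$ or is orthogonal to it. The $u_j$ span $H_i$ and, by (G1), no two are orthogonal. Hence the member is $\{0\}$ or $H_i$. The powers of a product of $n-2$ of these maps converge to a projection of rank one.

The theorem therefore applies for every $i$. For a fixed $1$-flat $\ell$, the angle between $z_k$ and the line $W_k\ell\subset\C$ tends to $0$. So $\Omega\subset\C$.
\end{proof}

The next lemma provides the connectedness. Let $Y_1,Y_2,Y_3$ be planes in a three-dimensional space that meet only in $0$ and have the properties stated after \eqref{section}, including (G2). Let $L_i$ be the circle of lines in $Y_i$. It has two \emph{vertices} $p_{ij}=Y_i\cap Y_j$, $j\neq i$. Orthogonal projection induces a projective bijection $\pi_{ij}:L_j\to L_i$ that fixes $p_{ij}$.

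\begin{lemma}
Let $\Lambda_i\subset L_i$ be closed sets that contain the vertices and satisfy $\pi_{ij}\Lambda_j\subset\Lambda_i$. Then each $\Lambda_i$ contains one of the two arcs of $L_i$ joining its vertices.
\end{lemma}
\begin{proof}
We write $\{i,j,l\}=\{1,2,3\}$. The map $\pi_{ij}\pi_{ji}$ comes from a symmetric matrix with eigenvalue $1$ on $p_{ij}$ and second eigenvalue in $(0,1)$. So $p_{ij}$ is an attracting fixed point. The orbit of $p_{il}$ converges to it without reaching it, since these lines are not perpendicular. Hence \emph{no vertex is isolated in $\Lambda_i$}. The point
$$f_i=\pi_{ij}p_{jl}=\pi_{il}p_{jl}$$
belongs to $\Lambda_i$. It is not a vertex, because $\pi_{ij}$ and $\pi_{il}$ are injective.

Call two points of $L_i\setminus\Lambda_i$ a \emph{bad pair} if they separate the two vertices of $L_i$. We must show that there is none. A bad pair separates $f_i$ from one of the vertices, say $p_{ij}$, and then its preimage under $\pi_{ij}$ is a bad pair in $L_j$. Starting from one bad pair $y_0,y_0'$, we thus obtain indices $i_{k+1}\ne i_k$ and bad pairs $y_k,y_k'\in L_{i_k}$ with
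$$T_ky_k=y_0,\qquad T_ky_k'=y_0',\qquad T_k=\pi_{i_0i_1}\cdots\pi_{i_{k-1}i_k}.$$

\emph{Case 1: $\operatorname{dist}(y_k,y_k')\to0$.} The shorter arc between the two points contains a vertex $p_k$, so $\operatorname{dist}(y_k,p_k)\to0$. There are finitely many vertices and maps. By continuity, $\pi_{i_ki_{k+1}}p_{k+1}=p_k$ for large $k$. Since no $f_i$ is a vertex, this forces $p_{k+1}=p_k=p_{i_ki_{k+1}}$. So $p_k$ is eventually a constant $p_{ij}$, and the indices alternate between $i$ and $j$. Every other $y_k$ then belongs to a backward orbit of $\pi_{ij}\pi_{ji}$ that converges to the attracting fixed point. Such an orbit is constant, so $y_k=p_{ij}\in\Lambda_i$. This is a contradiction.

\emph{Case 2: otherwise.} Along a subsequence we have $i_k=i$, $y_k\to y$ and $y_k'\to y'\ne y$, and matrices of norm one representing $T_k$ converge to some $T$. Suppose that $T$ has rank one. Some vertex is not its kernel, so its range belongs to $\Lambda_{i_0}$. One of $y,y'$ is not its kernel either, so its range is $y_0$ or $y_0'$. This is impossible, and hence $T$ is invertible.

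For consecutive terms $k<k'$ of the subsequence, the maps
$$R=T_k^{-1}T_{k'}=\pi_{i_ki_{k+1}}\cdots\pi_{i_{k'-1}i_{k'}}$$
therefore tend to the identity. By (G2), none of them is the identity. Fix a bad pair in $L_i$, and let $I,J$ be the components of $L_i\setminus\Lambda_i$ containing its points. Since $R^{-1}$ maps $L_i\setminus\Lambda_i$ into itself, we have $R^{-1}I\subset I$ and $R^{-1}J\subset J$ once $R$ is close to the identity.

Now $R^{-1}$ preserves orientation and has a fixed point in the arc $\overline I$, so it is hyperbolic or parabolic. All its orbits, with at most one exception, converge to a single point, which must lie in $\overline I\cap\overline J$. As the vertices separate $I$ from $J$, this point is a vertex, and it is isolated in $\Lambda_i$. This is again a contradiction.
\end{proof}

The step from a non-escaping sequence of compositions to maps near the identity is familiar for M\"obius semigroups, see Jacques \& Short \cite{js}.

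We now bring in the singular vectors. Call $q\in\{1,\dots,n-1\}$ \emph{positive} if some nonzero $\xi\in\bigwedge^q\R^n$ satisfies $\ip{W\xi}{\xi}\ge0$ for all words $W$. Put $\omega=v_{n-q+1}\wedge\dots\wedge v_n$.

\begin{lemma}
If $q$ is positive, there are a closed convex $\Gamma$-invariant cone $K\subset\bigwedge^q\R^n$ and a constant $c>0$ such that
\begin{enumerate}
\item[(a)] $\ip{\zeta}{\zeta'}\ge0$ for all $\zeta,\zeta'\in K$;
\item[(b)] $K$ contains $\omega$, and one of $\pm\xi_E$ for every $q$-flat $E$;
\item[(c)] $\ip{\zeta}{\omega}\ge c\|\zeta\|$ for all $\zeta\in K$.
\end{enumerate}
Moreover, $\|\Pi_qz\|\ge c\|z\|$ for all $z\in\C$.
\end{lemma}
\begin{proof}
Let $K$ be the closed convex cone generated by the $W\xi$. Transposes of words are words, which gives (a). We have $P_E\xi\ne0$ for some $q$-flat $E$. Applying the other $P_F$ and using (G1), we see that $K$ contains one of $\pm\xi_F$ for every $q$-flat $F$. In particular, $K$ spans $\bigwedge^q\R^n$.

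For a unit vector $a$ we have $a\wedge a=0$, so
$$(I-aa^T)(y_1\wedge\dots\wedge y_q)=y_1\wedge\dots\wedge y_q-\sum_jy_1\wedge\dots\wedge aa^Ty_j\wedge\dots\wedge y_q.$$
Averaging over the normalized rows replaces $aa^T$ by $A^TA/\|A\|_F^2$. Thus the mean $M$ of one step is a symmetric operator on $\bigwedge^q\R^n$. Its eigenvectors are the $\bigwedge_{j\in J}v_j$, with eigenvalues $1-\sum_{j\in J}\sigma_j^2/\|A\|_F^2\ge0$. This proves the formula for $\E D_q(W_k)$.

The largest eigenvalue $\rho$ is simple and belongs to $\omega$. Hence $\rho^{-k}M^k\zeta\to\ip{\zeta}{\omega}\omega$. Since $MK\subset K$ and $K$ spans, $K$ contains $\omega$ or $-\omega$. Replacing $K$ by $-K$ if necessary gives (b).

Suppose that a nonzero $\zeta\in K$ is orthogonal to $\omega$. Then the nonnegative random variables $\ip{W_k\zeta}{\omega}$ have mean zero. So $\ip{W\zeta}{\omega}=0$ for all words, and hence for all $W\in\Gamma$. Taking $W=P_FP_E$ gives
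$$\ip{\zeta}{\xi_E}\ip{\xi_E}{\xi_F}\ip{\xi_F}{\omega}=0$$
for all $q$-flats $E,F$. This contradicts (G1) and the spanning property. Compactness now gives (c).

Finally, a unit vector $z\in W\ell$ lies in $WE$ for some $q$-flat $E$, and $\pm\xi_{WE}\in K$. Complete $z$ to an orthonormal basis of $WE$. Hadamard's inequality gives $\|\Pi_qz\|\ge|\ip{\xi_{WE}}{\omega}|\ge c$. The bound extends to the closure $\C$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Define $d=d(A)$ as the largest integer $d\le n-1$ such that $\C$ contains every $d$-flat. Clearly $d\ge1$. If $q$ is positive, then $\Pi_q$ is injective on the $d$-flats by Lemma 3, so $d\le q$. The main point is the converse:
\begin{equation}\label{claim}
\text{if } d\le n-2, \text{ then } d \text{ is positive.}
\end{equation}

\emph{Step 1: paths.} Call two $d$-flats adjacent if their index sets differ in one element. Any two $d$-flats are linked by a chain of adjacent ones. Since $n-d\ge2$, adjacent flats can be written as $E=H_{S\cup\{l,i\}}$ and $E'=H_{S\cup\{l,j\}}$. Use \eqref{section} with $T=\{i,j,l\}$, and let $\Lambda_t$ be the set of lines $u\subset Y_t$ with $Z\oplus u\subset\C$.

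These sets are closed. They contain the vertices, which correspond to $d$-flats. They are invariant, because $P_{F_t}\in\Gamma$ maps $Z\oplus u$ to $Z\oplus P_{Y_t}u$. By Lemma 2, there is a continuous path from $E$ to $E'$ of $d$-dimensional subspaces that lie both in $\C$ and in the $(d+1)$-flat $F_l$.

\emph{Step 2: a functional that does not vanish.} By the choice of $d$, there are a $(d+1)$-flat $F$ and a vector $y\in F\setminus\C$. Define
$$\phi(\xi)=\ip{y\wedge P_F\xi}{\xi_F},\qquad \xi\in{\textstyle\bigwedge^d}\R^n.$$
Let $X$ be a subspace on one of the paths, and let $W$ be a word. By (G1), $P_FW$ is injective on $F_l$. So $P_FWX$ is a hyperplane of $F$. It lies in $\C$ and therefore does not contain $y$. Hence $\phi(W\xi_X)\ne0$.

\emph{Step 3: orientation.} Orient each $d$-flat so that $\phi(\xi_E)>0$. Lift the path from $E$ to $E'$ to a path of unit $d$-vectors that starts at $\xi_E$. By Step 2 with $W=I$, it ends at $+\xi_{E'}$. By Step 2 for general $W$, the numbers $\phi(W\xi_E)$ and $\phi(W\xi_{E'})$ have the same sign. So this sign $s(W)$ is the same for all $d$-flats.

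Choosing a $d$-flat inside $H_i$ shows that $s(WP_i)=s(W)$. By induction, $s(W)=s(I)=+1$ for every word. Thus $\phi(W\xi_E)\ge0$ for all $W\in\Gamma$, and in particular
$$0\le\phi(P_EW\xi_E)=\ip{W\xi_E}{\xi_E}\phi(\xi_E).$$
This proves \eqref{claim}.

\emph{Step 4: conclusion.} If $d\ge2$, then $1$ is not positive. So for every $1$-flat $\ell=\R u$ there is a word with $\ip{Wu}{u}<0$, and $P_\ell W\in\Gamma$ exchanges the two halves of $\ell$. By Lemma 1, $\widehat\Omega$ then contains all $1$-flats, and
\begin{equation}\label{sym}
\widehat\Omega=\C\qquad\text{almost surely, if } d\ge2.
\end{equation}
For $d=n-1$ this is (1). For $d\le n-2$, the lower bound in (2) follows from \eqref{claim} and Lemmas 1 and 3. The last assertion follows from \eqref{sym}, since $\Pi_d$ maps each $d$-flat bijectively onto $V_d$.
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
We have just shown that $d(A)$ is the smallest positive $q\le n-2$, or $n-1$ if there is none. Since $D_q(W)=\ip{W\omega}{\omega}$, Lemma 3 shows that $q$ is positive exactly when $D_q\ge0$ on all words.

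If $d\ge2$, then $\Omega$ is symmetric by \eqref{sym} and spans $\R^n$, so there are infinitely many sign changes. If $d=1$, then $\C\subset K\cup-K$, and $|\ip{z_k}{v_n}|\ge c/2$ for large $k$. Suppose there were infinitely many sign changes. Passing to a subsequence of changes from $+$ to $-$, we would get a unit vector $z\in\C\cap K$ and an index $i$ with $\ip{P_iz}{v_n}\le0$. But $z$ lies in some $H_j$, so $P_iz$ is a nonzero element of $K$ by (G1). This contradicts Lemma 3(c).
\end{proof}

Call three vectors \emph{frustrated} if the product of their three inner products is negative. This does not depend on their signs. By Lemma 3, if $\xi_E,\xi_{E'},\xi_{E''}$ are frustrated for three $q$-flats, then $q$ is not positive. This happens in either of the following situations.
\begin{enumerate}
\item[(F1)] $|S|=n-q-1$, and the projections of three further rows onto $H_S$ are frustrated. The Hodge star of $H_S$ turns these normals into the $q$-vectors of three $q$-flats.
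\item[(F2)] $|S|=n-q+1$, and three vectors $w_i$ of the dual basis of $(a_i)_{i\in S}$, taken in the span of these rows, are frustrated. Here $H_{S\setminus\{i\}}=H_S\oplus\R w_i$.
\end{enumerate}

We can now check the examples of \S 2.3. If $AA^T$ has negative off-diagonal entries, then the cone $\{y:Ay\ge0\}$ is invariant. Its generators, the columns of $A^{-1}$, have nonnegative inner products by the classical theorem of Stieltjes. So $1$ is positive. If $(AA^T)^{-1}$ has negative off-diagonal entries, then so do its Schur complements. These are the Gram matrices in (F2), so no $q\le n-2$ is positive.

For $m=n=3$, frustrated columns $w_j$ of $A^{-1}$ give $d=2$ by (F2). Otherwise choose signs that make their inner products positive. We have $P_iw_j=w_j$ for $i\neq j$. On $H_i$, the map $P_iP_j$ is a convex combination of the identity and the projection onto the third line $\R w_l$. So the cone generated by the six vectors $w_j,P_jw_j$ is invariant. The functional $\ip{\cdot}{w_1}$ is nonnegative on it, and hence $d=1$.

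\subsection{Proof of Theorem 3}
From now on $c,C$ denote positive absolute constants. We use the following elementary fact.

\smallskip
\noindent\textbf{(E)} \emph{With probability at least $c$, three independent uniform unit vectors in $\R^k$, $k\ge2$, are frustrated and have inner products of modulus at least $c/\sqrt k$.}

\smallskip
For fixed $k$ this is clear. As $k\to\infty$, the three inner products multiplied by $\sqrt k$ converge to independent standard Gaussians. It follows that three independent centered Gaussian vectors with covariance $\operatorname{diag}(1,\dots,1,s^2)$, where $0\le s\le1$ and there are at least two ones, are frustrated with probability at least $c$. Indeed, it suffices to ask in addition that their first $k$ coordinates have squared norm at least $k/2$ and that their last coordinates are small.

\begin{proof}[Proof of Theorem 3]
Let $1\le q\le n-2$, $s=n-q-1$ and $S=\{1,\dots,s\}$. Given the rows in $S$, the projections of $a_{s+2},\dots,a_n$ onto $H_S$ are $q$ independent standard Gaussians. Splitting them into triples and using (F1) and (E) gives
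$$\PP(q\text{ is positive})\le(1-c)^{\lfloor q/3\rfloor}.$$
This is summable in $q$. So it suffices to show that, for fixed $q$, the probability tends to $0$.

Let $w_1,\dots,w_{s+2}$ be the dual basis of $a_1,\dots,a_{s+2}$. Let $Z=H_{\{1,\dots,s+2\}}$ and write $H_S=Z\oplus Y$ orthogonally, so that $\dim Y=2$. Put $f_i=P_Yw_i$. The $q$-vector $\xi_Z\wedge w_i$ represents a $q$-flat, and $P_{H_S}$ maps it to $\xi_Z\wedge f_i$. If $q$ is positive, then by Lemma 3 the $f_i$ can be signed so that their inner products are nonnegative. Then the lines $\R f_3,\dots,\R f_s$ miss an open arc of length $\pi/2$ in the circle of lines of $Y$, which has length $\pi$.

For $i\le s$ we have $w_i=w_i'+f_i$, where $w_1',\dots,w_s'$ is the dual basis of $a_1,\dots,a_s$. Let $B$ have rows $a_{s+1},a_{s+2}$. Then $Bw_i=0$, so $Bf_i=-Bw_i'$. The law of the $2\times s$ matrix $X=(Bw_1',\dots,Bw_s')$ is invariant under right multiplication by $O(s)$, so its row space is uniformly distributed. On an enlarged probability space we may therefore write $X=TN$, where $N$ is a standard Gaussian $2\times s$ matrix and $T$ is an invertible $2\times2$ matrix. Thus
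$$f_i=-(B|_Y)^{-1}TN_i,\qquad T=(Bw_1',Bw_2')(N_1,N_2)^{-1}.$$

The condition number of $(B|_Y)^{-1}T$ is at most a product of four condition numbers of standard Gaussian matrices whose sizes do not depend on $n$:
\begin{itemize}
\item a $2\times(q+1)$ matrix, for $B|_Y$;
\item a $2\times2$ matrix, for $B$ on the span of $w_1',w_2'$;
\item a $2\times(q+3)$ matrix, for $(w_1',w_2')$, which is the dual basis of the projections of $a_1,a_2$ onto $H_{\{3,\dots,s\}}$;
\item the $2\times2$ matrix $(N_1,N_2)$.
\end{itemize}
So this condition number is bounded in probability. A planar linear map distorts angles by at most its condition number. The largest gap between the independent uniform lines $\R N_3,\dots,\R N_s$ tends to $0$ in probability. Hence so does the largest gap between the lines $\R f_i$, as required.

Every flat in this proof has an index set that either contains both $1$ and $2$ or does not contain $2$. Such flats do not change when $a_2$ is replaced by $a_1+\varepsilon a_2$. This proves the second statement.
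\end{proof}

\subsection{Proof of Theorem 4}
We first construct the trap. Let $V$ be a subspace of dimension $d$, and let $r=n-d$. For $|S|=r$, let $\Delta_S$ be the $r$-dimensional volume spanned by the vectors $a_i/\|a_i\|$, $i\in S$. Put
$$\beta_S=\max_{i\in S}\frac{\|P_Va_i\|}{\|a_i\|},\qquad \tau=5^r\max_{|S|=r}\frac{\beta_S}{\Delta_S}.$$

\begin{lemma}
If $A$ is generic and $\tau\le1/20$, then every nonzero vector of $\C$ is within angle $6\tau$ of $V$. In particular, $d(A)\le d$.
\end{lemma}
\begin{proof}
Normalize the rows. By Lemma 1 it suffices to show that an orbit starting in $V$ stays within angle $6\tau$ of $V$. Let $t=3\tau$. Consider a piece $y_0,\dots,y_L$ of the orbit in which $y_0$ is within angle $t$ of $V$ and $y_1,\dots,y_L$ are not. Scale it so that $\|y_0\|=1$, and suppose that it uses $J\le r$ distinct rows. Label them $a_1,\dots,a_J$ in order of first appearance, complete them to an $r$-set $S$, and put $\beta=\beta_S$.

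Let $U_j$ be the span of $a_1,\dots,a_j$ and $\Delta_j$ their volume, with $\Delta_0=1$. Let $\rho_j=\|P_{U_j}y_0\|$. A unit vector of $U_j$ has coefficients of modulus at most $1/\Delta_j$, so its projection onto $V$ has length at most $\delta_j=j\beta/\Delta_j$. While only the first $j$ rows have been used, we have
\begin{equation}\label{move}
y_k-y_0\in U_j,\qquad \|P_{U_j}y_k\|\le\rho_j,\qquad\|y_k-y_0\|\le2\rho_j.
\end{equation}
Suppose that $a_j$ first appears at step $k$, and let $h=|\ip{a_j}{y_{k-1}}|$. Then
$$\|y_k\|\cos t\ge\|P_Vy_k\|\ge\cos t-2\rho_{j-1}\delta_{j-1}-\beta h.$$
Since $\cos t\ge1/2$, it follows that
$$h^2\le1-\|y_k\|^2\le 2(1-\|y_k\|)\le8\rho_{j-1}\delta_{j-1}+4\beta h.$$
Hence $h\le4\beta+\rho_{j-1}+2\delta_{j-1}$.

Write $a_j=a'+(\Delta_j/\Delta_{j-1})f$, where $a'\in U_{j-1}$ and $f$ is a unit vector orthogonal to $U_{j-1}$. By \eqref{move}, $(\Delta_j/\Delta_{j-1})|\ip{f}{y_0}|\le h+\rho_{j-1}$. Also $\rho_j\le\rho_{j-1}+|\ip{f}{y_0}|$. Together these give
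$$\Delta_j\rho_j\le\Delta_{j-1}(h+2\rho_{j-1})\le3\Delta_{j-1}\rho_{j-1}+(2j+2)\beta.$$
By induction $\Delta_j\rho_j\le5^j\beta$, so $\rho_j\le\tau$. Thus the whole piece is within distance $2\tau$ of $y_0$, and so within angle $6\tau$ of $V$.

It remains to exclude $J=r$, for then no such piece can use $r$ or more rows. In this case $U_r$ and $V^\perp$ have the same dimension, so $\|P_{V^\perp}-P_{U_r}\|=\|P_VP_{U_r}\|\le\delta_r\le\tau$. By \eqref{move}, $\|P_{V^\perp}y_L\|\le2\tau$, while $\|y_L\|\ge1-2\tau$. So $y_L$ is within angle $3\tau$ of $V$, a contradiction. Finally, every $(d+1)$-flat meets $V^\perp$ nontrivially, so $d(A)\le d$.
\end{proof}

\begin{proof}[Proof of Theorem 4]
\emph{Every value occurs.} Let $r=n-d$. Choose $u_1,\dots,u_m\in\R^r$, any $r$ of them independent, such that $u_i=e_i$ for $i<r$ and $u_i$ has last coordinate $1$ for $i\ge r$. Let $c_r,\dots,c_n$ be the vertices of a regular simplex centered at $0\in\R^d$, and let the other $c_i$ be $0$. Take the rows $(u_i,tc_i)$ and $V=\{0\}\times\R^d$. For small $t>0$ we have $\tau<1/20$.

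The projections of the rows $r,\dots,n$ onto $H_{\{1,\dots,r-1\}}$ have Gram matrix $\alpha I+\gamma\mathbf 1\mathbf 1^T$ with $\alpha,\gamma>0$. The inverses of its principal submatrices have negative off-diagonal entries. So (F2) holds for each $q<d$, with $S=\{1,\dots,n-q+1\}$. All these conditions are open, and they imply $d(A)=d$ for generic $A$.

\smallskip
\emph{Part (2).} Let $r=n-1$ and $V=\R e_n$. Write $a_i=(g_i,\varepsilon\gamma_i)$, where $(g_i,\gamma_i)$ is standard Gaussian. Let $\Delta_S'$ be the volume spanned by the $g_i/\|g_i\|$, $i\in S$, and put
$$\theta_i=\frac{\varepsilon|\gamma_i|}{\|g_i\|},\qquad\kappa=\max_{|S|=r}\frac1{\Delta_S'}\sum_{i\in S}\theta_i.$$
If $\kappa\le1$, then all $\theta_i\le1$ and $\Delta_S\ge2^{-r}\Delta_S'$, so $\tau\le10^r\kappa$.

The volume $\Delta_S'$ is a product of independent factors $R_1,\dots,R_r$, where $R_k$ is the length of the projection of a uniform unit vector of $\R^r$ onto $\R^k$. We have $\PP(R_1\le s)\le C\sqrt r\,s$, and $\E R_k^{-1}\le C\sqrt{r/k}$ for $k\ge2$. Therefore $\PP(\Delta_S'\le s)\le C^rs$. The $\theta_i$ are independent of $\Delta_S'$ and have mean at most $C\varepsilon$. A union bound gives
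$$\PP(\kappa>t)\le\binom mr\frac{C^r\varepsilon}{t}\le\left(\frac{Cm}{n}\right)^r\frac\varepsilon t.$$
Take $t=10^{-r}\eta/20$. If $C_\eta$ is large, then $\tau\le\eta/20$ with probability at least $1-\eta$.

In that event Lemma 4 gives $d(A)=1$ and places $\C$ within angle $6\tau$ of $\pm e_n$. If $u\in K$ spans a $1$-flat, the vectors $Wu$ have nonnegative inner products, so they all lie within $6\tau$ of the same one of $\pm e_n$. So does $\E W_ku$, whose direction tends to $v_n$. Hence $\Omega$ is within $12\tau<\eta$ of $\pm v_n$.

\smallskip
\emph{Part (1).} Let $2\le q\le n-2$ and condition on $n-q-1$ rows. The projections of the other rows onto their flat are independent Gaussians. Their covariance has $q\ge2$ eigenvalues equal to $1$ and one in $[0,1]$. By (F1) and (E), the probability that some such $q$ is positive is at most $n(1-c)^{\lfloor(m-n)/3\rfloor}$. This is at most $\eta/2$ if $C_\eta$ is large. It remains to find three frustrated $1$-flats.

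Consider a group of $M\ge2n$ rows, and put $N=\binom M{n-1}$ and $\delta=1/(N\sqrt n)$. For a set $S$ of $n-1$ of these rows, let $u_S=(u_S',t_S)$ be a unit normal to the unscaled rows $(g_i,\gamma_i)$, $i\in S$. Then $H_S$ is spanned by $(u_S',t_S/\varepsilon)$. We claim that
\begin{equation}\label{second}
\PP\Big(\min_S|t_S|\le\delta\Big)\ge c.
\end{equation}

Each event $\{|t_S|\le\delta\}$ has probability comparable to $1/N$. Let $|S\setminus S'|=k\ge1$ and condition on the common rows. Then $u_S$ and $u_{S'}$ are, up to sign, independent and uniform in a subspace of dimension $k+1$. If $R$ is the length of the projection of $e_n$ onto this subspace, the probability of both events is at most
$$\E\min(1,Ck\delta^2/R^2).$$
For $k\ge2$ we have $\E R^{-2}=(n-2)/(k-1)$, which gives the bound $CN^{-2}$. For $k=1$ we have $\PP(R^2\le s)\le ns$, which gives $CN^{-2}\log N$. Each $S$ has at most $nM$ partners with $k=1$. Moreover $nM\log N\le CN$, because $N\ge\binom M2$ and $N\ge2^{n-1}$. So the number of events that occur has mean at least $c$ and second moment at most $C$. The Cauchy--Schwarz inequality gives \eqref{second}.

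For the minimizing $S$, rotation invariance in the first $n-1$ coordinates shows that the line $\R u_S'$ is uniform and independent of $|t_S|$. Take three disjoint groups. By \eqref{second} and (E), with probability at least $c$ their minimizers all satisfy $|t_S|\le\delta$, and the three $u_S'$ are frustrated with inner products of modulus at least $c/\sqrt n$. The last coordinates change these inner products by at most $\delta^2/\varepsilon^2=1/(n\varepsilon^2N^2)$. So the three $1$-flats are frustrated provided that $\varepsilon N\ge C$.

Finally, choose $L=L(\eta)$ with $(1-c)^L\le\eta/2$, and form $3L$ disjoint groups of size $M=\lfloor m/(3L)\rfloor$. If $C_\eta$ is large, then $M\ge2n$ and
$$\varepsilon N\ge\left(\frac{C_\eta n}{m}\right)^{n-1}\left(\frac{m}{6Ln}\right)^{n-1}\ge C.$$
With probability at least $1-\eta/2$, one of the $L$ independent triples is frustrated, and then $1$ is not positive. Hence $d(A)=n-1$ with probability at least $1-\eta$.
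\end{proof}

\end{document}
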